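# AN EFFICIENT APPROXIMATION SCHEME FOR THE GPS LOCALIZATION AND CIRCLE FITTING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear least squares estimate of a position in $\mathbb R^n$ from pseudoranges, a problem that includes geometric circle fitting. Beck and Pan proved that a suitably initialized fixed point method has stationary limit points, and asked whether the problem can be solved globally by an efficient method. We show that for arbitrary rational data of encoding length $L$, in any dimension, a point of value at most $(1+\varepsilon)f^*+\delta$ can be computed deterministically in time $2^{\mathrm{poly}(1/\varepsilon)}\,\mathrm{poly}(L,\log(1/\delta))$. Here $f^*$ is the infimum, which need not be attained. On every instance covered by the theorem of Beck and Pan, their method, started from this point, converges to a global minimizer once $\varepsilon$ and $\delta$ are below a data-dependent threshold. Finally, when $n$ is part of the input, deciding attainment is strongly NP-hard, polynomial dependence on $1/\varepsilon$ is impossible unless P = NP, and the exponential time hypothesis forces a dependence that is exponential in a power of $1/\varepsilon$.

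**Key words.** GPS localization, circle fitting, nonlinear least squares, approximation scheme, existence of optimal solutions

**AMS subject classifications.** 90C26, 90C60, 68W25

## 1. Introduction.

A GPS receiver at an unknown position $x\in\mathbb R^n$ measures its distances to satellites at $a_1,\dots,a_m$, using a clock with an unknown offset. The measurements, called *pseudoranges*, satisfy

$$d_i\approx\|x-a_i\|-r,\qquad i=1,\dots,m,\tag{1.1}$$

with a common bias $r$. Under independent Gaussian errors of equal variance, the maximum likelihood estimate is the least squares (LS) solution of (1.1). When all the $d_i$ vanish, this solution is the circle (by which we mean a sphere in $\mathbb R^n$) closest to the points $a_i$ in the sum of squared distances.

The LS objective $f$ is nonconvex and nonsmooth, and its infimum $f^*$ may be unattained. Beck and Pan [2] solved globally a surrogate problem in which the equations (1.1) are first squared. For the LS problem itself they gave sufficient conditions for attainment and a fixed point method. Their convergence theorem [2, Theorem 5.1] states that, from a suitable starting point, all limit points are stationary. It does not compare their value with $f^*$, and the existence of an efficient global method was left open.

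A more accurate fractional surrogate was later solved by branch and bound [19, 8]. For the related problem with a known bias, there are global methods for surrogates [3, 15] and iterative methods that find stationary points [4, 16]. Strong convexity holds there under conditions on the noise and the geometry [18]. The closest result that we know is due to Har-Peled [13], who gave a randomized $(1+\varepsilon)$-approximation for circle fitting in time $O(m+\mathrm{poly}(\log m,1/\varepsilon))$. It is a fixed-dimension result: the degree of the polynomial depends on $n$.

In this paper we approximate the LS problem itself, for arbitrary pseudoranges and in arbitrary dimension. We compute $\hat x$ with

$$f(\hat x)\le(1+\varepsilon)f^*+\delta\tag{1.2}$$

in time polynomial in the input length and $\log(1/\delta)$, up to a factor $2^{\mathrm{poly}(1/\varepsilon)}$. The degree of the polynomial depends on neither $n$ nor $\varepsilon$, and nothing is assumed about the noise, the geometry, or attainment. The problem and the computational model are described in section 2. In section 3 we treat a known bias, by reducing the search to a subspace whose dimension depends only on $\varepsilon$. The unknown bias is handled in section 4, which contains the main result (Theorem 4.3) and the resulting strengthening of the convergence theorem of [2]. In section 5 we show that, under standard complexity assumptions, the form of the running time cannot be improved, and that attainment is NP-hard to decide. The subspace is constructed in the appendix.

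## 2. Problem formulation.

The data are rational, with total encoding length $L$. As in [2], the pseudoranges are shifted so that $\min_i d_i=0$; we use only that $d_i\ge0$. Put

$$\nu(x,r)=\Big(\sum_{i=1}^m(\|x-a_i\|-d_i-r)^2\Big)^{1/2}.$$

The problem is

$$(\mathrm{GPS_{ls}})\qquad f^*=\inf_{x\in\mathbb R^n}\Big\{f(x)\equiv\min_{r\ge0}\nu(x,r)^2\Big\}.$$

The inner minimum is attained at $r(x)=[\frac1m\sum_i(\|x-a_i\|-d_i)]_+$. Let $A$ have rows $a_i^T$, and let $\Pi=I-\frac1m\mathbf 1\mathbf 1^T$. By [2, Proposition 4.1],

$$f_{\rm liminf}\equiv\liminf_{\|x\|\to\infty}f(x)=\min_{\|v\|=1}\|\Pi(Av+d)\|^2.\tag{2.1}$$

In particular, the infimum is attained whenever $f^*<f_{\rm liminf}$.

### 2.1. The computational model.

Running times refer to the Turing model. We call a running time *admissible* if it is at most $2^{\mathrm{poly}(1/\varepsilon)}\,\mathrm{poly}(L,\log(1/\delta))$, for two fixed polynomials. The notation $O(\cdot)$ hides absolute constants only.

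We may assume that $\delta\le\varepsilon$ are powers of $1/2$ and that $\varepsilon$ is below any given absolute constant. It suffices to prove (1.2) with $O(\varepsilon)$ and $O(\delta)$ in place of $\varepsilon$ and $\delta$. Square roots are evaluated to polynomially many bits, so selecting the best point of a list costs an additive error of at most $\delta$.

We use three tools. Below, $E\subseteq\mathbb R^N$ is a rational subspace and $P_E$ is the orthogonal projection onto it.

*Diagonalization.* Given a rational symmetric matrix $M$ and a tolerance $\tau$, one can compute an orthogonal rational basis $(v_j)$ of $E$ and rationals $\lambda_j$ such that

$$\Big\|P_EMP_E-\sum_j\lambda_jv_jv_j^T/\|v_j\|^2\Big\|\le\tau,$$

in time polynomial in the input length and $\log(1/\tau)$. For instance, run Jacobi's method [11] in polynomial precision, and then project and orthogonalize exactly.

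*Nets.* A *$\tau$-net* of a $k$-dimensional rational subspace $U\subseteq E$ is a set of rational points of $E$, of norm at most 7, that comes within $\tau$ of every $y\in U$ with $\|y\|\le6$. One of size $(2k/\tau)^{O(k)}$ is obtained by taking a grid in $U$, rounding all coordinates to multiples of $\tau/(2N)$, and projecting onto $E$. Because of the rounding, the encoding length of its points is bounded independently of $U$.

*Quadratic problems with few constraints.* The third tool is the following theorem, which builds on work of Barvinok and of Grigoriev and Pasechnik.

**THEOREM 2.1** (see [5, Theorem 1.3]). *Fix $k$. Let $g_0,\dots,g_k$ be rational quadratic functions, with one of $g_1,\dots,g_k$ strictly convex, and let $\tau\in(0,1)$. In time polynomial in the input length and $\log(1/\tau)$, one can either certify that the system $g_1,\dots,g_k\le0$ is infeasible, or find $\hat z$ such that $g_j(\hat z)\le\tau$ for $j\ge1$ and $g_0(\hat z)\le g_0(z)+\tau$ for every feasible $z$.*

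## 3. Localization with a known bias.

Fixing $r$ and writing $s_i=d_i+r\ge0$ leads to the source localization problem of [3, 4]. We allow the source a height $h$ in an additional dimension and define

$$F(x,h)=\sum_{i=1}^m\Big(\sqrt{\|x-a_i\|^2+h^2}-s_i\Big)^2,\qquad F^*=\min_xF(x,0).$$

Minimizing $F$ over both $x$ and $h$ is a known convex relaxation [9, 3]. We use its solution as the origin of a new coordinate system.

### 3.1. A normal form.

Let $e$ be the last standard basis vector of $\mathbb R^{n+1}$, and consider the paraboloid

$$\mathcal P=\{y:\|y\|-e^Ty=2\}=\{(y',\|y'\|^2/4-1):y'\in\mathbb R^n\}.$$

Define

$$\kappa(t)=\big(1+\sqrt{[1+t]_+}\big)^{-2},\qquad\varphi(t)=t^2\kappa(t),\qquad\psi(t)=\varphi(t)-t^2/4.$$

For $t\ge-1$ we have $\varphi(t)=2+t-2\sqrt{1+t}$. Given weights $w_i\ge0$ and vectors $u_i$ with $\|u_i\|\le1$, put

$$H(y)=\sum_iw_i\varphi(u_i^Ty)=\tfrac14y^TGy+\Psi(y),$$

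where $G=\sum_iw_iu_iu_i^T$ and $\Psi(y)=\sum_iw_i\psi(u_i^Ty)$.

**LEMMA 3.1.** *Fix $x_0\in\mathbb R^n$ and $h_0>0$. Let $\ell_i=\|x_0-a_i\|^2+h_0^2$ and*

$$u_i=\frac{h_0}{\ell_i}(x_0-a_i,\,h_0),\qquad w_i=s_i\sqrt{\ell_i},\qquad g=\sum_i(\ell_i-w_i)u_i,$$

$$y=y(x,h)=\Big(\frac{2(x-x_0)}{h_0},\ \frac{\|x-x_0\|^2+h^2}{h_0^2}-1\Big).$$

*Then $\|u_i\|\le1$ and*

$$F(x,h)=F(x_0,h_0)+g^Ty+H(y).\tag{3.1}$$

*The map $x\mapsto y(x,0)$ is a bijection onto $\mathcal P$, and the range of $y(\cdot,\cdot)$ contains the unit ball.*

*Proof.* We have $\|u_i\|=h_0/\sqrt{\ell_i}\le1$. With $t_i=u_i^Ty$, expansion gives $\|x-a_i\|^2+h^2=\ell_i(1+t_i)$. The $i$th term of $F$ is therefore

$$\ell_i(1+t_i)-2w_i\sqrt{1+t_i}+s_i^2=(\sqrt{\ell_i}-s_i)^2+(\ell_i-w_i)t_i+w_i\varphi(t_i).$$

This proves (3.1). The bijection is clear from the second description of $\mathcal P$. The range of $y(\cdot,\cdot)$ is $\{y:\|y\|-e^Ty\le2\}$, which contains the unit ball. □

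At an optimal solution of the relaxation with $h_0>0$, the vector $g$ vanishes. We are thus led to the problem

$$H^*=\min\{H(y):y\in\mathcal P\}.\tag{3.2}$$

**LEMMA 3.2.**

(a) *For all real $s,t$ we have $|\kappa(s)-\kappa(t)|\le2|s-t|^{1/2}$ and*

$$|\psi(s+t)-\psi(s)|\le10(s^2+t^2)|t|^{1/2}.\tag{3.3}$$

*Consequently,*

$$|\Psi(y+z)-\Psi(y)|\le10\,(y^TGy+z^TGz)\max_i|u_i^Tz|^{1/2}.\tag{3.4}$$

(b) *Problem* (3.2) *has an optimal solution $y^*$ with $\|y^*\|\le5$ and $(y^*)^TGy^*\le14H^*$.*

*Proof.* (a) The first bound holds because $z\mapsto(1+z)^{-2}$ is 2-Lipschitz on $[0,\infty)$. Since $\kappa(0)=1/4$,

$$\psi(s+t)-\psi(s)=(s+t)^2\big(\kappa(s+t)-\kappa(s)\big)+(2st+t^2)\big(\kappa(s)-\kappa(0)\big).$$

In absolute value, the two terms are at most $4(s^2+t^2)|t|^{1/2}$ and $6\max\{s^2,t^2\}|t|^{1/2}$.

(b) Suppose that $y\in\mathcal P$ and $\|y\|=1+\rho$ with $\rho\ge4$. Then $e^Ty=\rho-1$, so $-y/\rho$ lies in $\mathcal P$ and has norm at most $5/4$. For $|t|\le1+\rho$ we have $\kappa(t)\ge(1+\sqrt{2+\rho})^{-2}\ge\rho^{-2}$, and hence

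$$\varphi(-t/\rho)\le t^2/\rho^2\le\varphi(t).$$

Thus $H(-y/\rho)\le H(y)$, and we may restrict (3.2) to the compact set where $\|y\|\le5$. The last claim follows from $\kappa(t)\ge1/14$ for $|t|\le6$. □

### 3.2. Reduction of the dimension.

The next theorem is the main technical step. The dimension of the subspace that it produces is independent of $m$ and $n$, and a single subspace serves all $y$.

**THEOREM 3.3.** *Let $E$ be a rational subspace, and let $e,u_1,\dots,u_m\in E$ be any rational vectors of norm at most 1. Let $w_i\ge0$ be rational weights with $G\preceq I$. Let $\eta$ be a power of $1/2$ below a suitable absolute constant. In time $2^{\mathrm{poly}(1/\eta)}$ times a fixed polynomial in the input length, one can compute a rational subspace $W\subseteq E$ of dimension $O(\eta^{-35})$ with the following property. For every $y\in E$ with $\|y\|\le5$ there is $\hat y\in W$ such that*

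$$\|\hat y\|^2=\|y\|^2+O(\eta),\qquad e^T\hat y=e^Ty+O(\eta),\qquad H(\hat y)\le H(y)+O(\eta).$$

*Proof.* See the appendix. □

The theorem assumes $G\preceq I$ and has an additive error. We now remove the assumption and make the error relative.

**PROPOSITION 3.4.** *For rational $w_i\ge0$ and $u_i$ with $\|u_i\|\le1$, a rational $y\in\mathcal P$ with $\|y\|\le6$ and $H(y)\le(1+O(\varepsilon))H^*+O(\delta)$ can be computed in admissible time.*

*Proof.* Since $H^*\le H(-e)\le\sum_iw_i$, one of polynomially many numbers $\lambda=2^j\delta$ satisfies $H^*\le\lambda\le2H^*+\delta$. We try all of them and keep the best result. After dividing the weights by the right $\lambda$, we have $H^*\le1$, and it suffices to reach the value $H^*+O(\varepsilon)$.

Diagonalize $G$ with tolerance $\varepsilon$, and let $E$ be spanned by the $v_j$ with $\lambda_j\le\varepsilon^{-4}$. Then $G\preceq2\varepsilon^{-4}I$ on $E$ and $G\succeq\frac12\varepsilon^{-4}I$ on $E^\perp$. Write $y^*=p+z$ with $p\in E$ and $z\perp E$. Since $|p^TGz|\le\varepsilon\|p\|\|z\|$, Lemma 3.2(b) gives $p^TGp+z^TGz=O(1)$. Therefore $\|z\|=O(\varepsilon^2)$, and (3.4) yields

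$$H(p)\le H^*+O(\varepsilon),\qquad\|p\|-e^Tp=2+O(\varepsilon^2).$$

Apply Theorem 3.3 to $E$, the vectors $P_Ee$ and $P_Eu_i$, the weights $\varepsilon^4w_i/2$, and $\eta=\varepsilon^5$. Enumerate an $\varepsilon^{10}$-net of the resulting subspace $W$. By the theorem, applied to $p$, and by (3.4), some net point $y$ satisfies

$$H(y)\le H^*+O(\varepsilon),\qquad\|y\|-e^Ty=2+O(\varepsilon^2),\qquad\|y\|\le5+O(\varepsilon).$$

Let $c=2/(\|y\|-e^Ty)=1+O(\varepsilon^2)$, so that $cy\in\mathcal P$. For $|t|\le6$,

$$\kappa(ct)\le\kappa(t)+O(\varepsilon)\le(1+O(\varepsilon))\kappa(t).$$

Hence $H(cy)\le H^*+O(\varepsilon)$.

It therefore suffices to rescale each net point onto $\mathcal P$, whenever this is possible, and select the best result of norm at most 6. Rational points of $\mathcal P$ are obtained by rounding the first $n$ coordinates and recomputing the last. By (3.4), polynomially many bits suffice. □

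### 3.3. Solving the problem with a known bias.

It remains to account for the fact that the relaxation can be solved only approximately.

**THEOREM 3.5.** *For rational $a_i$ and $s_i\ge0$, a rational $x$ with $F(x,0)\le(1+O(\varepsilon))F^*+O(\delta)$ can be computed in admissible time.*

*Proof.* Let $D\ge1$ be an integer of polynomial length that bounds all $\|a_i\|$ and $s_i$. Outside the ball $\|(x,h)\|\le3D$ every residual exceeds $D$, while at the origin none does in absolute value. So this ball contains the minimizers of $F$ and of $F(\cdot,0)$.

With $\alpha=\|x\|^2+h^2$ and the affine functions $l_i=\alpha-2a_i^Tx+\|a_i\|^2$, minimizing $F$ is equivalent to the convex problem

$$\min_{x,\alpha,t}\Big\{\sum_i(l_i-2s_it_i+s_i^2):\ \|x\|^2\le\alpha\le9D^2,\ t_i^2\le l_i\ \text{for all }i\Big\}.$$

Its feasible set is bounded and contains the unit ball centered at $(0,4D^2,0)$. For any $\tau\in(0,\delta]$, the ellipsoid method [12] therefore gives a rational $(x_0,h_0)$ with

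$$h_0\ge0,\qquad\|(x_0,h_0)\|\le4D,\qquad F(x_0,h_0)\le\min F+\tau,$$

in time polynomial in $L$ and $\log(1/\tau)$. Rounding $h_0$ is harmless because $\sqrt F$ is $\sqrt m$-Lipschitz. We choose $\tau$ below.

*Case 1: $h_0^2\le\varepsilon\delta/m$.* Then

$$F(x_0,0)\le\big(\sqrt{F^*+\tau}+\sqrt m\,h_0\big)^2\le(1+\varepsilon)F^*+O(\delta),$$

and we return $x_0$.

*Case 2: $h_0^2>\varepsilon\delta/m$.* We use Lemma 3.1. If $g\ne0$, evaluate (3.1) at $y=-\sqrt\tau\,g/\|g\|$. This gives $-\tau\le-\sqrt\tau\|g\|+\tau\sum_iw_i$, and therefore

$$\|g\|\le(1+5mD^2)\sqrt\tau.$$

Let $x^\circ$ minimize $F(\cdot,0)$ and put $y^\circ=y(x^\circ,0)$. Then

$$\|y^\circ\|=1+\|x^\circ-x_0\|^2/h_0^2\le1+49mD^2/(\varepsilon\delta).$$

Hence a value of $\tau$ of polynomial length, fixed in advance, ensures $\|g\|(6+\|y^\circ\|)\le\delta$.

Approximate each $w_i$ by a rational within a factor $1+\varepsilon$ and apply Proposition 3.4. Write its output as $y(x,0)$. By (3.1),

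$$F(x,0)\le F(x_0,h_0)+(1+O(\varepsilon))H(y^\circ)+O(\delta).$$

The result follows because $F(x_0,h_0)\ge0$ and $F(x_0,h_0)+H(y^\circ)=F^*-g^Ty^\circ\le F^*+\delta$. □

## 4. An approximation scheme for $(\mathrm{GPS_{ls}})$.

A uniform grid for $r$ would in general be exponentially large. We use a grid only when $r$ is at most $1/\varepsilon$ times the size of the residual. For larger $r$, a weighted version of the squared problem turns out to be accurate enough.

### 4.1. Two preliminary estimates.

Let $D\ge1$ be an integer of polynomial length that bounds all $\|a_i\|$ and $d_i$. Put $R=2mD^2/\delta$. The first lemma deals with the possible nonattainment of the infimum.

**LEMMA 4.1.** *Let $x^*$ minimize $f$ over the ball $\|x\|\le R$, and put $r^*=r(x^*)$ and $\nu^*=\nu(x^*,r^*)$. Then $r^*\le2R$, $\nu^*\le\sqrt mD$, and $\nu^*\le\sqrt{f^*}+\delta$.*

*Proof.* The first two claims follow from $r^*\le R+D$ and $\nu^*\le\nu(0,0)$. For a unit vector $v$ and $t\ge R\ge2D$,

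$$0\le\|tv-a_i\|-(t-v^Ta_i)\le\frac{D^2}{2(t-D)}\le\frac{D^2}{R}.$$

Moreover, the numbers $\|tv-a_i\|-d_i$ are nonnegative, so $\sqrt{f(tv)}$ is the norm of their image under $\Pi$. Since $\Pi\mathbf 1=0$,

$$|\sqrt{f(tv)}-\sqrt{f(Rv)}|\le\sqrt mD^2/R\le\delta.$$

The last claim follows. □

For $r_0>0$ define

$$Q(x,r)=\sum_{i=1}^m\left(\frac{\|x-a_i\|^2-(r+d_i)^2}{2(r_0+d_i)}\right)^2.$$

Weighting the squared equations is a familiar device; see [4, 15] and the fractional model of [19]. We need the following two-sided estimate.

**LEMMA 4.2.** *Let $\beta>0$, $r_0\ge\beta/\varepsilon$, and $r\in[r_0,(1+\varepsilon)r_0]$. If $\min\{\nu(x,r),\sqrt{Q(x,r)}\}\le2\beta$, then*

$$(1-2\varepsilon)\,\nu(x,r)\le\sqrt{Q(x,r)}\le(1+3\varepsilon)\,\nu(x,r).$$

*Proof.* Let $\xi_i=\|x-a_i\|-r-d_i$. Then $Q=\sum_ic_i^2\xi_i^2$, where

$$c_i=\frac{\|x-a_i\|+r+d_i}{2(r_0+d_i)}=\frac{r+d_i}{r_0+d_i}+\frac{\xi_i}{2(r_0+d_i)}.$$

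The first expression shows that $c_i\ge1/2$, so $\nu\le2\sqrt Q$. The hypothesis now gives $|\xi_i|\le\nu\le4\beta\le4\varepsilon r_0$. By the second expression, $c_i\in[1-2\varepsilon,1+3\varepsilon]$. □

With $\alpha=\|x\|^2-r^2$, the function $Q$ becomes a quadratic in $(x,r,\alpha)$. We minimize it subject to

$$\alpha=\|x\|^2-r^2,\qquad r_0\le r\le(1+\varepsilon)r_0,\qquad\|x\|^2+r^2+\alpha^2\le25R^4.\tag{4.1}$$

These constraints amount to five quadratic inequalities, the last of which is strictly convex, so Theorem 2.1 applies. We then move $r$ to the nearest point of its interval and reset $\alpha$. For a tolerance of polynomial length, the total loss in $\sqrt Q$ is at most $\delta$. Thus, whenever $r^*\in[r_0,(1+\varepsilon)r_0]$, we obtain $(x,r)$ with $r$ in the same interval and

$$\sqrt{Q(x,r)}\le\sqrt{Q(x^*,r^*)}+\delta.\tag{4.2}$$

### 4.2. The method.

> **An approximation scheme for $(\mathrm{GPS_{ls}})$.**
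>
> Perform Steps 1 and 2 for each $\beta\in\{2\delta,4\delta,8\delta,\dots\}$ with $\beta\le2mD$.
>
> **Step 1:** For each $r=k\varepsilon\beta/m$, $k=0,\dots,m/\varepsilon^2$, apply Theorem 3.5 with $s_i=d_i+r$ and accuracies $\varepsilon,\delta^2$.
>
> **Step 2:** For each $r_0=(1+\varepsilon)^k\beta/\varepsilon\le2R$, $k=0,1,\dots$, minimize $Q$ subject to (4.1) as described above.
>
> **Output:** Among the points $x$ found, one with the smallest value of $f$.

**THEOREM 4.3** (global approximation). *There is a deterministic algorithm that, given any rational instance of $(\mathrm{GPS_{ls}})$ and $\varepsilon,\delta\in(0,1)$, computes a rational $\hat x$ with*

$$f(\hat x)\le(1+\varepsilon)f^*+\delta$$

*in time $2^{\mathrm{poly}(1/\varepsilon)}\,\mathrm{poly}(L,\log(1/\delta))$. The two polynomials do not depend on $m$ or $n$.*

*Proof.* The number of subproblems and their encoding lengths are polynomial in $L$, $\log(1/\delta)$, and $1/\varepsilon$. The running time is therefore admissible. By Lemma 4.1, one of the values of $\beta$ satisfies $\nu^*\le\beta\le2\nu^*+2\delta$. Fix this value.

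If $r^*\le\beta/\varepsilon$, then some $r$ in Step 1 satisfies $|r-r^*|\le\varepsilon\beta/m$, and so $\nu(x^*,r)\le\nu^*+\varepsilon\beta$. The point $x$ computed for this $r$ satisfies

$$\nu(x,r)\le(1+O(\varepsilon))\nu^*+O(\delta).\tag{4.3}$$

Otherwise, $r^*\in[r_0,(1+\varepsilon)r_0]$ for some $r_0$ in Step 2. By Lemma 4.2 and (4.2), the computed pair satisfies

$$\sqrt{Q(x,r)}\le(1+3\varepsilon)\nu^*+\delta\le2\beta.$$

A second application of Lemma 4.2 gives (4.3) again.

In both cases $\sqrt{f(x)}\le(1+O(\varepsilon))\sqrt{f^*}+O(\delta)$. Squaring gives $f(x)\le(1+O(\varepsilon))f^*+O(\delta^2/\varepsilon)$, and $\delta^2/\varepsilon\le\delta$. □

Only Step 1 is exponential in $1/\varepsilon$. For fixed $n$, one may take $W=E$ in Proposition 3.4, and the entire method is then polynomial in $1/\varepsilon$. For circle fitting in fixed dimension, the randomized method of [13] remains faster.

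### 4.3. Initialization of the fixed point method.

The method of Beck and Pan is $x^{k+1}=T(x^k)$, where

$$T(x)=\frac1m\sum_i\Big(a_i+(r(x)+d_i)\frac{x-a_i}{\|x-a_i\|}\Big)=x-\frac1{2m}\nabla f(x).$$

Their Theorem 5.1 requires a starting point with

$$f(x^0)<\bar f\equiv\min\{f(a_1),\dots,f(a_m),f_{\rm liminf}\}.$$

Such a point exists exactly when $f^*<\bar f$. On these instances we can say considerably more about the limit.

**THEOREM 4.4** (convergence of the fixed point method). *Suppose that $f^*<\bar f$. Let $x^0$ be the point given by Theorem 4.3, with $(1+\varepsilon)f^*+\delta<\bar f$. Then:*

(a) *The whole sequence $\{x^k\}$ converges to a stationary point $\bar x$, and $f(\bar x)\le(1+\varepsilon)f^*+\delta$.*

(b) *There is $\Delta>0$, depending only on the data, such that $\bar x$ is a global minimizer whenever $\varepsilon f^*+\delta<\Delta$.*

*Proof.* (a) The level set $C=\{f\le f(x^0)\}$ is compact and contains no $a_i$. By [2, Lemma A.1], for $y\in C$ the function

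$$x\mapsto\sum_i\Big\|x-a_i-(r(y)+d_i)\frac{y-a_i}{\|y-a_i\|}\Big\|^2$$

majorizes $f$, agrees with $f$ at $y$, and is minimized at $T(y)$. Its Hessian is $2mI$. Hence the iterates stay in $C$ and

$$f(x^{k+1})+m\|x^{k+1}-x^k\|^2\le f(x^k).$$

Since $f(x)=\sum_i(\|x-a_i\|-d_i)^2-m\,r(x)^2$, the gradient of $f$ is locally Lipschitz away from the $a_i$. It thus has a Lipschitz constant $c$ on $C$, and

$$\|\nabla f(x^{k+1})\|\le(2m+c)\|x^{k+1}-x^k\|.$$

For a continuous semialgebraic function, a bounded sequence satisfying these two inequalities converges to a stationary point [1, Theorem 2.9]. (A similar use of this principle, for a known bias, is made in [16].) The bound on $f(\bar x)$ follows from monotonicity.

(b) Away from the $a_i$, the function $f$ is semialgebraic and $C^1$. By the semialgebraic Sard theorem it has finitely many stationary values. Take $\Delta$ smaller than every positive difference between such a value and $f^*$. □

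## 5. Hardness of attainment and of faster approximation.

The lower bounds already hold for circle fitting, so in this section $d=0$. The dimension is part of the input, and points may be repeated. We reduce from the NP-complete problem NAE-3SAT. An instance has $k$ clauses, each on three distinct variables, and asks for an assignment under which no clause has three equal literals.

### 5.1. A system of unit vectors.

Add two new variables for each clause, and pad so that the total number of variables is $n\ge9$. Note that $k+1\le n$. For clause $j$, define $c_j\in\mathbb Z^n$ to have entries $\pm2$ at the variables of the clause, according to the signs of the literals. It has entries 1 at the two new variables and zeros elsewhere. The instance is satisfiable if and only if some $\sigma\in\{\pm1\}^n$ has $c_j^T\sigma=0$ for all $j$.

Since $\|c_j\|^2=14$, the matrices $V_j=I-c_jc_j^T/7$ are orthogonal. Let $\mathcal U$ be the list of the rows of $I,V_1,\dots,V_k$ and their negatives. It has $J=2n(k+1)\le2n^2$ elements. For a unit vector $v$, the average of $(u^Tv)^2$ over $u\in\mathcal U$ is $1/n$. Denote the variance of these numbers by $\omega(v)$.

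**LEMMA 5.1.** *If the instance is satisfiable, then $\omega(v)=0$ for some unit vector $v$. Otherwise, $\omega(v)\ge1/(144n^4)$ for all unit vectors $v$.*

*Proof.* In the first case take $v=\sigma/\sqrt n$, which is fixed by every $V_j$.

In the second case put $z=\sqrt n\,v$, and suppose that $|(u^Tz)^2-1|<1/12$ for all $u\in\mathcal U$. Then $\big||u^Tz|-1\big|<1/12$ for all $u$. In particular, $\|z-\sigma\|_\infty<1/12$ for a sign vector $\sigma$.

This vector violates some clause $j$, so $|c_j^T\sigma|\in\{4,6,8\}$. Let $u$ be the row of $V_j$ indexed by one of the three variables of that clause. Then

$$|u^T\sigma|=\big|1-\tfrac27|c_j^T\sigma|\big|\in\{\tfrac17,\tfrac57,\tfrac97\}.$$

The unit vector $u$ has at most five nonzero entries, so

$$\big||u^Tz|-1\big|\ge\tfrac27-\tfrac{\sqrt5}{12}>\tfrac1{12},$$

a contradiction. Hence some pair $\pm u$ satisfies $|(u^Tv)^2-1/n|\ge1/(12n)$, and $\omega(v)\ge2/(144n^2J)\ge1/(144n^4)$. □

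### 5.2. The circle fitting instance.

Set

$$\gamma=\frac1{2000n^4},\qquad q=\frac4{n-1}-\gamma\in(0,\tfrac12).$$

Take $m=2000n^4(n-1)J$ points. Of these, $qm$ are at the origin, and the remaining $M=(1-q)m$ are divided equally among the elements of $\mathcal U$. The points affinely span $\mathbb R^n$, and their coordinates are multiples of $1/7$ in $[-1,1]$. By (2.1), $f_{\rm liminf}=M/n\ge1$.

**LEMMA 5.2.** *If the instance is satisfiable, then $f^*\le(1-\gamma^2)f_{\rm liminf}$. Otherwise, $f(x)>f_{\rm liminf}$ for every $x$.*

*Proof.* Write $x=\rho v$ with $\|v\|=1$ and $\rho\ge0$. Let $\mu$ be the average of $\|x-u\|$ over $\mathcal U$. By symmetry, $\mu\ge\rho$. Since $f(x)/m$ is the variance of the distances $\|x-a_i\|$,

$$f(x)/M=q(\mu-\rho)^2+1+\rho^2-\mu^2.\tag{5.1}$$

Put $B=1+\rho^2$. Pairing $u$ with $-u$ shows that $\mu$ is the average of $\chi((u^Tv)^2)$, where for $0\le z\le1$

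$$\chi(z)=\frac{\sqrt{B+2\rho\sqrt z}+\sqrt{B-2\rho\sqrt z}}2=\sqrt B\Big(1-\sum_{j\ge1}b_j(2\rho/B)^{2j}z^j\Big).$$

The coefficients $b_j$ of this binomial series are positive, and $b_2=5/128$. Let $\mu_0=\chi(1/n)$. Jensen's inequality, applied term by term, gives

$$\mu_0-\mu\ge\tfrac5{128}\sqrt B\,(2\rho/B)^4\,\omega(v),$$

and $\mu=\mu_0$ if $\omega(v)=0$. Let $g_0$ be the right-hand side of (5.1) at $\mu_0$. The derivative of that expression with respect to $\mu$ is at most $-2\rho$ on $[\rho,\infty)$. Therefore

$$f(x)/M\ge g_0+2\rho(\mu_0-\mu).\tag{5.2}$$

Next we compute $g_0$. Put $s=\rho/\mu_0\le1$. Half the difference of the two square roots in $\chi(1/n)$ equals $s/\sqrt n$. Thus $B-\mu_0^2=s^2/n$ and $\mu_0^2(1-s^2)=1-s^2/n$. In particular, $s<1$ and $1-s^2\le\rho^{-2}$. Substitution gives

$$g_0-\frac1n=\frac{1-s}{1+s}\,b(s),\qquad b(s)=-\gamma\Big(1-\frac1n\Big)+\frac{q(1-s^2)+4-(1+s)^2}{n}.$$

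Suppose that the instance is satisfiable, and choose $v$ with $\omega(v)=0$. As $\rho$ ranges over $[0,\infty)$, the number $s$ takes every value in $[0,1)$. At $s=1-\gamma$ we have $b(s)\le-\frac89\gamma+\frac59\gamma=-\gamma/3$. Hence

$$f(x)/M\le\frac1n-\frac{\gamma^2}6\le\frac{1-\gamma^2}{n}.$$

Suppose now that it is not satisfiable. If $\rho\le1$, then $s^2=\rho^2/(\rho^2+1-s^2/n)\le9/17$. So $s\le3/4$ and $b(s)\ge-\gamma+15/(16n)>0$, and (5.2) gives $f(x)/M>1/n$.

If $\rho>1$, then $g_0-1/n\ge-\gamma/\rho^2$. Also $\sqrt B\ge\rho$ and $2\rho/B\ge1/\rho$. By (5.2) and Lemma 5.1,

$$\frac{f(x)}M-\frac1n\ge\frac1{\rho^2}\Big(\frac5{64}\omega(v)-\gamma\Big)\ge\frac1{\rho^2n^4}\Big(\frac5{9216}-\frac1{2000}\Big)>0.\qquad\square$$

**THEOREM 5.3.** *Let $n$ be part of the input. The following hold even for $d=0$.*

(a) *Deciding whether the infimum in $(\mathrm{GPS_{ls}})$ is attained is strongly NP-hard.*

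(b) *Unless* P = NP, *no algorithm achieves* (1.2) *with $\delta=\varepsilon$ in time polynomial in $L$ and $1/\varepsilon$.*

(c) *Under the exponential time hypothesis, no algorithm achieves* (1.2) *with $\delta=\varepsilon$ in time $2^{o(\varepsilon^{-1/8})}\,\mathrm{poly}(L)$.*

*Proof.* By Lemma 5.2, a satisfiable instance has $f^*<f_{\rm liminf}$, so the infimum is attained. An unsatisfiable instance has $f(x)>f^*=f_{\rm liminf}$ for all $x$. The construction has polynomial size and bounded numbers, which proves (a).

Take $\varepsilon=\delta=\gamma^2/3=\Theta(n^{-8})$. A point satisfying (1.2) has value at most $f_{\rm liminf}-\gamma^2/3$ in the satisfiable case, and value above $f_{\rm liminf}$ otherwise. The two cases can be distinguished in polynomial time, which proves (b).

An algorithm as in (c) would decide NAE-3SAT in time $2^{o(n)}$, where $n$ is linear in the number of variables and clauses. This contradicts the hypothesis, by the sparsification lemma [14] and the standard linear-size reduction from 3-SAT. □

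A best fit always exists if hyperplanes are admitted along with circles [17]. Part (a) says that it is hard to tell whether some best fit is a circle. It also shows that, unless P = NP, the sufficient conditions of [2, section 4] cannot be refined into a polynomial-time characterization of attainment.

## 6. Concluding remarks.

We have answered the question of Beck and Pan in the sense of worst-case complexity with the dimension as part of the input. Every fixed relative accuracy is reachable in polynomial time, of a degree independent of the accuracy and up to an arbitrarily small additive error. Under standard assumptions, an exponential price in a power of $1/\varepsilon$ is unavoidable.

The power produced by our proof is very large, and we make no claim of practical efficiency. Its optimal value remains unknown, and we have no useful bound on the threshold $\Delta$ in Theorem 4.4. The lower bounds say nothing about $n=2$ or $n=3$.

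## Appendix. Proof of Theorem 3.3.

Put $\theta=\eta^5$, and define the *signature* of $y\in E$ by

$$S(y)=\big(\|y\|^2,\ e^Ty,\ H(y)\big)\in\mathbb R^3.$$

On a ball whose radius is an absolute constant, $S$ is bounded by an absolute constant. On such a ball, (3.4) and $G\preceq I$ also give

$$\|S(y)-S(y')\|=O(\|y-y'\|^{1/2}).\tag{A.1}$$

The plan is to split off a part of $y$ that barely interacts with the rest, and to exchange it for a stored vector with nearly the same signature. Since signatures have only three coordinates, few vectors need to be stored.

The splitting is an energy increment argument of the kind used by Frieze and Kannan [10]. The exchange is analogous to the replacement of pieces by representatives in kernelization [6]. Covering nets were used for related maximization problems over the sphere in [7], with running times whose degree grows with the accuracy.

**LEMMA A.1.** *For rational $p\in E$ with $\|p\|\le7$, one can compute in polynomial time a subspace $N(p)\subseteq E$ of dimension $O(\theta^{-4})$, containing $p$ and $Gp$, such that*

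$$\|S(p+z)-S(p)-S(z)\|=O(\theta)$$

*for all $z\in E$ with $z\perp N(p)$ and $\|z\|\le7$.*

*Proof.* The matrix $M=\sum_iw_i(u_i^Tp)^2u_iu_i^T$ is positive semidefinite and has trace at most $p^TGp\le49$. Diagonalize it on $E$ with tolerance $\theta^4$. Let $N(p)$ be spanned by $p$, $Gp$, and the $v_j$ with $\lambda_j>2\theta^4$. Each such $v_j$ has Rayleigh quotient above $\theta^4$, so there are at most $49\theta^{-4}$ of them.

For $z$ as in the statement, $z^TMz\le3\theta^4\|z\|^2$. Since $z\perp p$ and $z\perp Gp$, the first two coordinates of $S$ and the quadratic part of $H$ are exactly additive.

It remains to consider $\Psi$. If $|t|\le|s|$, applying (3.3) to $(s,t)$ and to $(0,t)$ gives

$$|\psi(s+t)-\psi(s)-\psi(t)|\le20(s^2+t^2)\min\{|s|,|t|\}^{1/2}.$$

By symmetry this holds for all $s,t$. Put $s_i=u_i^Tp$ and $t_i=u_i^Tz$. We use Hölder's inequality and the bound $(s^2+t^2)\min\{s^2,t^2\}\le2s^2t^2$ to obtain

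$$|\Psi(p+z)-\Psi(p)-\Psi(z)|\le20\Big(\sum_iw_i(s_i^2+t_i^2)\Big)^{3/4}\big(2z^TMz\big)^{1/4}=O(\theta).\qquad\square$$

Let $K=36\theta^{-4}$. A *chain* over a subspace $W\subseteq E$ starts with an index $i$ and the subspace $U_0=W+\mathrm{span}\{u_i\}$. For $k=0,\dots,K-1$, it selects a point $p_k$ from the $\theta^2$-net of $U_k$ and sets $U_{k+1}=U_k+N(p_k)$. Let $\mathcal L(W)$ be the set of all points $p_k$ occurring in chains over $W$.

The subspaces in a chain have dimension at most $\dim W+O(\theta^{-8})$. Consequently, there are at most $m\,2^{\mathrm{poly}(1/\theta,\dim W)}$ chains. The index $i$ is chosen only once in a chain, which keeps $\theta$ out of the exponent of $m$.

**LEMMA A.2.** *Let $y\in E$ with $\|y\|\le6$, let $z_0=y-P_Wy$, and let $i$ be any index. There are $p\in\mathcal L(W)$ and $z\in E$ with $z\perp W+N(p)$ such that*

$$\|S(y)-S(p)-S(z)\|=O(\theta),\qquad\|z\|^2\le\|z_0\|^2-(u_i^Tz_0)^2.$$

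*Proof.* Consider the chain that starts with $i$ and selects $p_k$ within $\theta^2$ of $y_k=P_{U_k}y$. The $K$ increments $y_{k+1}-y_k$ are pairwise orthogonal, and their squared norms sum to at most 36. Hence $\|y_{k+1}-y_k\|\le\theta^2$ for some $k$.

Take $p=p_k$ and $z=y-y_{k+1}$. Then $z$ is orthogonal to $U_{k+1}\supseteq W+N(p)$, and $\|y-(p+z)\|\le2\theta^2$. The first estimate follows from (A.1) and Lemma A.1. The second holds because $z=z_0-P_{U_{k+1}}z_0$, $u_i\in U_{k+1}$, and $\|u_i\|\le1$. □

*Proof of Theorem 3.3.* Let $k=\eta^{-4}$. If $\dim E\le k+2$, take $W=E$. Otherwise, diagonalize $G$ on $E$ with tolerance $\eta$, and let $Z$ be spanned by the $k+2$ basis vectors with the smallest $\lambda_j$. For each point $p$ encountered below, compute a rational $\tilde S(p)$ within $\theta$ of $S(p)$.

> **Procedure for constructing $W$.**
>
> **Initialization:** Set $\mathcal B=\emptyset$.
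>
> **Step 1:** Set $W=Z+\mathrm{span}\{e\}+\sum_{b\in\mathcal B}N(b)$.
>
> **Step 2:** If some $p\in\mathcal L(W)$ satisfies $\|\tilde S(p)-\tilde S(b)\|>\theta$ for all $b\in\mathcal B$, add one such $p$ to $\mathcal B$ and return to Step 1. Otherwise, STOP.

The vectors $\tilde S(b)$ are $\theta$-separated and lie in a bounded subset of $\mathbb R^3$. Thus $|\mathcal B|=O(\theta^{-3})$ and $\dim W=O(\theta^{-7})=O(\eta^{-35})$. Every subspace that occurs is spanned by a basis of $Z$, input vectors, and bases of spaces $N(p)$ for net points $p$. Net points have uniformly bounded encoding length, so lengths do not accumulate along the computation. This proves the bound on the running time.

At termination, every $p\in\mathcal L(W)$ has a representative $b\in\mathcal B$ with $\|S(p)-S(b)\|\le3\theta$. We show in two stages that $W$ has the required property.

*Stage 1: exchanges.* Given $y$ with $\|y\|\le6$ and an index $i$, take $p$ and $z$ from Lemma A.2, and let $b$ be a representative of $p$. An *exchange* replaces $y$ by $b+z$.

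We have $b\in N(b)\subseteq W$ and $z\perp W$. Lemma A.1 therefore applies to $b$ and $z$, and

$$S(b+z)=S(b)+S(z)+O(\theta)=S(p)+S(z)+O(\theta)=S(y)+O(\theta).$$

The component of the new point orthogonal to $W$ is $z$.

Starting from the vector $y$ of the theorem, perform one exchange with $i=1$. Then, as long as the current point $b+z$ has $|u_i^Tz|>\eta^2$ for some $i$, perform an exchange with that index. Each of these further exchanges lowers $\|z\|^2$ by at least $\eta^4$, so there are at most $25\eta^{-4}$ of them. The total change in the signature is $O(\theta\eta^{-4})=O(\eta)$. For small $\eta$, induction shows that all the points have norm at most 6, as Lemma A.2 requires.

We end with $b\in\mathcal B$ and $z\perp W$ such that

$$S(b+z)=S(y)+O(\eta),\qquad\max_i|u_i^Tz|\le\eta^2.$$

Since $Gb\in W$, inequality (3.4) gives

$$H(b+z)\ge H(b)+\tfrac14z^TGz-O(\eta).\tag{A.2}$$

*Stage 2: replacing the remainder.* Choose orthonormal vectors $\zeta_1,\dots,\zeta_k\in Z$ that are orthogonal to $b$ and $e$. With independent uniform signs $\sigma_j$, put

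$$z'=\|z\|\,k^{-1/2}\sum_{j=1}^k\sigma_j\zeta_j.$$

Then $b+z'\in W$, and the first two coordinates of $S(b+z')$ equal those of $S(b+z)$. Since $z\perp Z$, $z'\in Z$, and $\|z'\|=\|z\|$, the choice of $Z$ gives

$$z'^TGz'\le z^TGz+O(\eta).$$

Let $t_i=u_i^Tz'$ and $\tau_i^2=\mathbb E\,t_i^2$. Then

$$\tau_i^2\le\|z\|^2/k\le36\eta^4,\qquad\mathbb E\,t_i^4\le3\tau_i^4,\qquad\sum_iw_i\tau_i^2\le36.$$

Hence $\mathbb E|t_i|^{1/2}=O(\eta)$ and $\mathbb E|t_i|^{5/2}=O(\eta)\tau_i^2$. By (3.3),

$$\mathbb E\,|\Psi(b+z')-\Psi(b)|\le O(\eta)\sum_iw_i\big((u_i^Tb)^2+\tau_i^2\big)=O(\eta).$$

The cross term $b^TGz'$ has mean zero. Together with (A.2), this yields

$$\mathbb E\,H(b+z')\le H(b)+\tfrac14z^TGz+O(\eta)\le H(y)+O(\eta).$$

For some choice of signs, $\hat y=b+z'$ therefore has all three required properties. □

## REFERENCES

[1] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods*, Math. Program., 137 (2013), pp. 91–129.

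[2] A. Beck and D. Pan, *On the solution of the GPS localization and circle fitting problems*, SIAM J. Optim., 22 (2012), pp. 108–134.

[3] A. Beck, P. Stoica, and J. Li, *Exact and approximate solutions of source localization problems*, IEEE Trans. Signal Process., 56 (2008), pp. 1770–1778.

[4] A. Beck, M. Teboulle, and Z. Chikishev, *Iterative minimization schemes for solving the single source localization problem*, SIAM J. Optim., 19 (2008), pp. 1397–1416.

[5] D. Bienstock, *A note on polynomial solvability of the CDT problem*, SIAM J. Optim., 26 (2016), pp. 488–498; arXiv:1406.6429.

[6] H. L. Bodlaender, F. V. Fomin, D. Lokshtanov, E. Penninkx, S. Saurabh, and D. M. Thilikos, *(Meta) kernelization*, J. ACM, 63 (2016), article 44.

[7] F. G. S. L. Brandão and A. W. Harrow, *Estimating operator norms using covering nets*, arXiv:1509.05065, 2015.

[8] X. Cen and Y. Xia, *Globally solving the fractional squared least squares model for GPS localization*, Numer. Algorithms, 99 (2025), pp. 1855–1870.

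[9] K. W. Cheung, W. K. Ma, and H. C. So, *Accurate approximation algorithm for TOA-based maximum likelihood mobile location using semidefinite programming*, in Proceedings of IEEE ICASSP, vol. 2, 2004, pp. 145–148.

[10] A. Frieze and R. Kannan, *Quick approximation to matrices and applications*, Combinatorica, 19 (1999), pp. 175–220.

[11] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 4th ed., Johns Hopkins University Press, Baltimore, 2013.

[12] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[13] S. Har-Peled, *How to get close to the median shape*, Comput. Geom., 36 (2007), pp. 39–51; arXiv:2601.12529.

[14] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001), pp. 512–530.

[15] M. Larsson, V. Larsson, K. Åström, and M. Oskarsson, *Single-source localization as an eigenvalue problem*, arXiv:2502.18135, 2025.

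[16] D. R. Luke, S. Sabach, M. Teboulle, and K. Zatlawey, *A simple globally convergent algorithm for the nonsmooth nonconvex single source localization problem*, J. Global Optim., 69 (2017), pp. 889–909.

[17] Y. Nievergelt, *Perturbation analysis for circles, spheres, and generalized hyperspheres fitted to data by geometric total least-squares*, Math. Comp., 73 (2004), pp. 169–180.

[18] Y.-M. Pun and A. M.-C. So, *Global strong convexity and characterization of critical points of time-of-arrival-based source localization*, Comput. Geom., 2024.

[19] Wang et al., *GPS localization problem: A new model and its global optimization*, Optim. Eng., 21 (2020), pp. 851–866.
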